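# THE DISTRIBUTION OF PRINCIPAL COMPONENT SCORES FOR FUNCTIONAL AND LONGITUDINAL DATA: OPTIMAL RATES AND THE LIMITS OF PRESMOOTHING

Claude

*Autonomous unpublished manuscript*

A principal component analysis of random curves has three ingredients: eigenvalues, eigenfunctions and the distribution of the scores. The effect of discrete sampling on the first two has been studied at length. This paper determines its effect on the third. Each of $n$ curves is observed at $m\ge2$ independent, uniformly distributed times. The curves lie in a sufficiently large Hölder ball of order $\beta\ge1$, the eigenvalue of interest is separated from its neighbors, and the errors are i.i.d. and sub-Gaussian with unknown law. The scores need not be independent. We find the minimax rate for the distribution of a score in Wasserstein distance, for all $n$ and $m$, with and without measurement error. If the score has a density with $\alpha$ integrable derivatives, where $\alpha=0$ means no assumption, then noisy data permit root-$n$ estimation exactly when $m$ is at least of order $n^{1/(\alpha+1)}/\log n$. For fixed $m$ the distribution is not identified, and the largest ambiguity is of exact order $m^{-(\beta+1)(\alpha+1)}$. We also show that no method of reconstructing noisy curves one at a time, followed by ordinary principal component analysis, estimates the mean and the leading eigenvalue uniformly at the root-$n$ rate unless $m$ is at least of order $n^{1/2}$. The threshold $n^{1/4}$ stated for presmoothed eigenvalues by Hall, Müller and Wang (2006) is incorrect.

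## 1. Introduction.

1.1. *What sampled curves reveal.* Methods for functional data are usually designed for complete curves and applied to finitely many noisy measurements. Hall, Müller and Wang [8] asked what this costs in principal component analysis. For twice differentiable curves they showed that two measurements per subject give root-$n$ consistent eigenvalues, whereas eigenfunctions then converge at the rate $n^{-2/5}$. They also stated that, once the number $m$ of measurements per subject is of larger order than $n^{1/4}$, each curve may be smoothed and treated as complete.

Eigenvalues and eigenfunctions describe only the covariance. Whether a mode of variation is skewed, whether it splits the population into groups, and which values along it are unusual are questions about the distribution of the scores. That distribution also underlies the notion of density for random functions in [6]. In longitudinal work it is commonly taken to be normal, as in the score predictions of [20]. We ask how well the data determine it.

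Our answer is expressed through one quantity, the resolution $r=r(n,m)$ defined at (2.3). Suppose that the curves lie in a Hölder ball of order $\beta\ge1$, the times are uniform, the errors are sub-Gaussian and the eigenvalue is separated. If the score density has $\alpha$ integrable derivatives, then the minimax Wasserstein risk is of order
$$n^{-1/2}+r^{\alpha+1}.$$
With noise and $m>\log n$, the resolution is $(m\log n)^{-1/2}$. Thus sampling at the rate $n^{1/4}$ does not give root-$n$ estimation even for a twice differentiable score density. With no smoothness of the score distribution, nearly as many measurements per subject are needed as there are subjects. The error law, the mean and the eigenfunction may all be unknown.

Sparse data behave differently. For fixed $m$, the resolution tends to $m^{-\beta-1}$ as $n$ increases, and no number of subjects removes the remaining ambiguity. A common schedule of visits leaves an ambiguity of order at least $m^{-\beta}$, and random visits cannot recover an individual score to better order than $m^{-\beta-1/2}$ in the worst case. Pooling randomly sampled subjects improves on both.

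We also revisit presmoothing. For noisy data, every curve-by-curve reconstruction, linear or not, leaves a worst-case error of order at least $1/m$ in the sample mean or in the leading sample eigenvalue. This bound is sharp. A direct counterexample shows that the eigenvalue assertion in Theorem 3 of [8] fails.

Optimal rates under discrete sampling are known for the mean [5] and for eigenfunctions and eigenvalues; recent contributions include [3, 9, 19, 22]. Presmoothing of dense data is studied in [21], and [2] corrects a matrix of inner products for measurement error. To our knowledge, minimax rates for the distribution of the scores have not been obtained.

The closest precedents concern scalar mixtures. For binomial mixtures, Tian, Kong and Valiant [16] obtained the Wasserstein rate $1/m$. Vinayak, Kong, Valiant and Kakade [17] found that it changes to $(m\log n)^{-1/2}$ for $m$ between $\log n$ and a small power of $n$. Wu and Yang [18] obtained the rate $\log\log n/\log n$ for Gaussian mixtures with bounded mixing law. The wrong dispersion of an ensemble of estimates is a classical theme [13], and Jochmans and Weidner [10] correct the leading bias in its empirical distribution. Our estimator borrows unbiased estimation of approximating polynomials, as in [4, 16], and Kotlarski's identity [11, 12]. One of our lower bounds adapts the parity argument familiar from the polynomial method in query complexity; see [14].

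## 2. Principal component scores of discretely observed curves.

2.1. *Model and loss.* Let $X_1,\dots,X_n$ be independent copies of a random function $X$ on $[0,1]$, with mean $\mu$ and covariance operator $\Gamma$. Write $\theta_1\ge\theta_2\ge\cdots$ for the eigenvalues of $\Gamma$ and $\psi_1,\psi_2,\dots$ for its orthonormal eigenfunctions. The $L_2$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$; for operators, $\|\cdot\|$ is the operator norm. Fix $j$. The target is the law $\nu$ of the score
$$\zeta=\langle X-\mu,\psi_j\rangle .$$
We observe the pairs $(T_{il},Y_{il})$, where
$$(2.1)\qquad Y_{il}=X_i(T_{il})+\varepsilon_{il},\qquad 1\le i\le n,\quad 1\le l\le m .$$
The times are uniform on $[0,1]$, the errors are identically distributed, and all curves, times and errors are independent.

The Wasserstein distance is
$$(2.2)\qquad W_1(\nu,\nu')=\sup\Big\{\Big|\int g\,d(\nu-\nu')\Big|: g\text{ is 1-Lipschitz}\Big\}.$$
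It equals the $L_1$ distance between the distribution functions. Since the sign of $\psi_j$ is arbitrary, our loss $W(\nu,\nu')$ is the smaller of $W_1(\nu,\nu')$ and the distance from $\nu$ to the reflection of $\nu'$ about zero.

Three constants enter the estimator: the Hölder order $\beta$ of the curves, a bound $B$ on their Hölder norm, and a sub-Gaussian bound $\sigma$ for the errors. They are defined in Section 3.1. Put $L=\log n$, and define $r=r(n,m)$ by
$$(2.3)\qquad r=\begin{cases} m^{-\beta-1}+L^{-1}\log(e+L/m), & \sigma>0,\ m\le L,\\ (mL)^{-1/2}, & \sigma>0,\ m>L,\\ m^{-\beta-1}, & \sigma=0,\ m\le L,\\ m^{-\beta}(mL)^{-1/2}, & \sigma=0,\ m>L.\end{cases}$$

2.2. *Estimation.* We estimate the characteristic function of the score up to frequency $U=c/r$, and then invert it. The constants $c,c_1,z_0>0$ below are small and $C_0,C_1$ are large; they are fixed in Section 4. If $n$ or $m$ is below a fixed constant, let $\hat\nu$ be the point mass at zero. Otherwise divide the subjects into four subsamples of size $\lfloor n/4\rfloor$.

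*Direction and center.* Partition $[0,1]$ into $N=\lceil n^{1/4}\rceil$ equal bins, and let $e_t$ be $N$ times the indicator of the bin containing $t$. Put $a_i=Y_{i1}e_{T_{i1}}$ and $b_i=Y_{i2}e_{T_{i2}}$. Let $\hat\Gamma$ be the symmetrized average of $\frac12(a_i-a_{i'})\otimes(b_i-b_{i'})$ over disjoint pairs $(i,i')$ from the first subsample. Let $w$ be its $j$th unit eigenfunction if that function is bounded by $C_0$, and $w\equiv1$ otherwise.

Let $\hat z$ be the average of $Y_{i1}w(T_{i1})$ over the second subsample, truncated to $[-B,B]$. With $w$ held fixed, put
$$Z=\langle X,w\rangle,\qquad \chi(u)=E\,e^{\mathrm iuZ}.$$

*Characteristic function.* Each subject in the fourth subsample contributes a statistic $H(u)$, and $\hat\chi(u)$ is their average. We suppress the subject index. Put $k=\lfloor m/2\rfloor$ and $\exp_k(z)=\sum_{s\le k}z^s/s!$. Given variables $V_1,\dots,V_k$, let $Q_s$ be the average of all products of $s$ of them with distinct indices, with $Q_0=1$, and define
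$$(2.4)\qquad S(u)=\sum_{s=0}^k(\mathrm iu)^sQ_s/s! .$$

Put $d=\lceil\beta\rceil$. For each $t$, take the $d$ times nearest to $t$ among $T_1,\dots,T_k$, and let $D(t)$ be the largest of their distances from $t$. Let $\tilde X(t)$ be the value at $t$ of the polynomial of degree less than $d$ that interpolates the data at those times. Write
$$y=\langle\tilde X,w\rangle=\sum_{l\le k}\lambda_lY_l,$$
where the weights $\lambda_l$ depend only on $w$ and the times. There are three cases.

(A) If $\sigma=0$, take $V_l=\{Y_{k+l}-\tilde X(T_{k+l})\}w(T_{k+l})$. Let $G$ be the event $\int D^{2\beta}\le2E\int D^{2\beta}$, and put $H(u)=1_G\,e^{\mathrm iuy}S(u)/P(G)$.

(B) If $\sigma>0$ and $m\ge c_1L$, take $V_l=Y_{k+l}w(T_{k+l})$ and $H(u)=S(u)$.

(C) If $\sigma>0$ and $m<c_1L$, take $V_l$ as in (B). Let $G$ be the event that, for each $l\le k$, the middle half of $[(l-1)/k,l/k]$ contains exactly one of $T_1,\dots,T_k$. With $K=\lceil C_1(U+m)\rceil$, define $q_{st}$ and $\hat A_s$ by
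$$(2.5)\qquad \exp_K(\mathrm iu\ell)\exp_k\{\mathrm iu(z-\ell)\}=\sum_{s,t}q_{st}\,\ell^sz^t,$$
$$(2.6)\qquad \exp\Big\{zy-\sum_{l\le k}\hat\Lambda(\lambda_lz)\Big\}=\sum_{s\ge0}\hat A_sz^s/s!,$$
and put $H(u)=1_G\sum_{s,t}q_{st}\hat A_sQ_t/P(G)$.

In (2.6), $\hat\Lambda$ estimates the cumulant generating function of the errors from the third subsample. Let $F$ be the event that $T_2$ and $T_3$ are both within $n^{-1/4}$ of $T_1$. Let $\hat M_0(z)$ and $\hat M_1(z)$ be the averages of
$$1_F\,e^{z(Y_1-Y_2)}/P(F)\quad\text{and}\quad 1_F\,(Y_1-Y_3)e^{z(Y_1-Y_2)}/P(F).$$
On the complex disc $|z|\le z_0$, put $\hat\Lambda(z)=\int_0^z\hat M_1/\hat M_0$, provided $|\hat M_0|\ge\frac14$ throughout the disc and the resulting function is bounded there by 1. Otherwise put $\hat\Lambda=0$.

*Inversion.* Let $\mathcal G$ be the class of 1-Lipschitz functions with period $8B$. Write $g(z)=\sum_ug_ue^{\mathrm iuz}$, where $u$ runs over the integer multiples of $\pi/(4B)$, and let $\mathcal U$ consist of those with $0<|u|\le U$. Fix a smooth even function $\kappa$ with values in $[0,1]$, equal to 1 on $[-\frac12,\frac12]$ and vanishing outside $[-1,1]$. Define
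$$\hat I(g)=g_0+\sum_{u\in\mathcal U}\kappa(u/U)\,g_u\,e^{-\mathrm iu\hat z}\hat\chi(u).$$
The estimator $\hat\nu$ is a probability measure on $[-2B,2B]$ that minimizes $\sup_{g\in\mathcal G}|\int g\,d\hat\nu-\hat I(g)|$ to within $1/n$. It may be selected from a fixed finite set of measures.

## 3. Theoretical properties.

3.1. *Main theorems.* Fix $\beta\ge1$, an integer $\alpha\ge0$, and constants $\sigma\ge0$ and $B,B_1,\delta>0$. Let $\mathcal P$ be the class of laws of $(X,\varepsilon)$ in (2.1) satisfying the following conditions.

(C1) With probability 1, $X$ and its first $d-1$ derivatives are bounded by $B$, and $|X^{(d-1)}(s)-X^{(d-1)}(t)|\le B|s-t|^{\beta-d+1}$.

(C2) $\theta_j-\theta_{j+1}\ge\delta$ and, if $j>1$, $\theta_{j-1}-\theta_j\ge\delta$.

(C3) $Ee^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all real $t$.

(C4) If $\alpha\ge1$, then $\nu$ has a density whose $\alpha$th weak derivative has $L_1(\mathbb R)$ norm at most $B_1$.

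Constants denoted by $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\beta,\alpha,\sigma,B,B_1,\delta$ and $j$. Throughout, $n\ge3$ and $m\ge2$. Our first result is proved in Section 4.

THEOREM 1. *The estimator of Section 2.2 satisfies*
$$\sup_{\mathcal P}E\,W(\hat\nu,\nu)\lesssim n^{-1/2}+r(n,m)^{\alpha+1}.$$

For a lower bound, the class must not be too small. Call $\mathcal P$ *rich* if $B$, $B_1$ and $1/\delta$ exceed a constant, depending only on $\beta$, $\alpha$ and $j$, that is large enough to admit the examples in Sections 3.3 and 3.4.

THEOREM 2. *If $\mathcal P$ is rich, then, with the infimum taken over all estimators,*
$$\inf_{\tilde\nu}\sup_{\mathcal P}E\,W(\tilde\nu,\nu)\gtrsim n^{-1/2}+r(n,m)^{\alpha+1}.$$

Combining the theorems with (2.3) gives the sampling thresholds.

COROLLARY 1. *Let $\mathcal P$ be rich and $m=m(n)$. The minimax risk is $O(n^{-1/2})$ if and only if*
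$$m\gtrsim \frac{n^{1/(\alpha+1)}}{\log n}\quad(\sigma>0),\qquad\qquad m\gtrsim\Big(\frac{n^{1/(\alpha+1)}}{\log n}\Big)^{1/(2\beta+1)}\quad(\sigma=0).$$

To measure lack of identification, let $\omega(m)$ be the supremum of $W(\nu,\nu')$ over pairs of members of $\mathcal P$ that give the same law to one subject's data. Define $\omega_0(m)$ in the same way when all subjects are instead observed at a given set of $m$ fixed times.

COROLLARY 2. *If $\mathcal P$ is rich, then $\omega(m)\asymp m^{-(\beta+1)(\alpha+1)}$. For every set of fixed times and every $\alpha$, $\omega_0(m)\gtrsim m^{-\beta}$.*

3.2. *Discussion.* With noisy data the resolution passes through three regimes. For very small $m$ it is governed by lack of identification and is of order $m^{-\beta-1}$. Once $m^{\beta+1}$ exceeds $\log n/\log\log n$, deconvolution of the errors is the main obstacle. Beyond $m=\log n$ the resolution is $(m\log n)^{-1/2}$, which is finer by a factor $(\log n)^{1/2}$ than the accuracy of an individual estimated score.

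The exponent $\beta+1$ has a simple origin. Half of a subject's measurements confine the score to an interval of length about $m^{-\beta}$. The other half give unbiased estimators of all polynomials in the score of degree up to about $m/2$. Such polynomials resolve an interval to a fraction $1/m$ of its length.

The orders $m^{-\beta}$, $m^{-\beta-1/2}$ and $m^{-\beta-1}$ are also the optimal errors for deterministic, Monte Carlo and quantum integration of a Hölder function from $m$ evaluations [1, 15]. In this sense, a large population of randomly sampled curves reveals the law of an integral as finely as a quantum algorithm reveals a single integral.

Several kinds of ignorance cost nothing in the rate. The lower bounds use a known mean, a known error law, and an eigenfunction that is known up to a negligible error. Moreover, $\alpha$ enters the estimator only through an upper bound on $c$. One estimator is therefore rate-optimal simultaneously for all $\alpha$ up to any prescribed value.

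The results have limits. Condition (C1) excludes nondegenerate Gaussian processes. The lower bounds carry over to any larger class, including classes defined by moment conditions as in [8], but we do not prove Theorem 1 there. The design density is known, the index $j$ is fixed, and the constants are not uniform as $\sigma\downarrow0$.

3.3. *Proof of Theorem* 2 *and Corollary* 2. We use the two-point inequality. If two members of $\mathcal P$ have targets at distance $\Delta$, and their samples are at total variation distance at most $\frac12$, then the minimax risk is at least $\Delta/8$. The risk does not increase with $n$ or $m$, and $\omega(m)$ does not increase with $m$. We may therefore suppose that $n$ and $m$ exceed any fixed constant.

Let $\varphi$ be smooth, with values in $[0,1]$, supported in $[0,\frac12]$ and equal to 1 on $[\frac18,\frac38]$. Let $A$ have density $p(a)\propto\exp\{-1/(1-a^2)\}$ on $(-1,1)$. Put $X'=\sum_{l<j}\xi_l\varphi_l$, where the $\xi_l$ are independent random signs, and the $\varphi_l$ are smooth, orthogonal and supported in $[\frac12,1]$, with $\|\varphi_l\|^2=4+l$. This independent component supplies the first $j-1$ eigenvalues in every example below.

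*The parametric term.* Take $X=A\varphi+X'$, and replace $p$ by
$$p(a)\{1\pm\tfrac14n^{-1/2}(a^2-EA^2)\}.$$
The Hellinger affinity per subject is at least $1-1/(16n)$, so the samples are at total variation distance less than $\frac12$. The two values of $\theta_j=E\zeta^2$ differ by a multiple of $n^{-1/2}$. Since $z^2$ is even and Lipschitz on bounded sets, the two score laws are at distance $\gtrsim n^{-1/2}$. It remains to treat the case $r^{\alpha+1}\ge n^{-1/2}$.

*Hidden signs.* Let $x_1,\dots,x_J$ be further independent random signs, and let $P_0$ be the law of
$$X=A\varphi+\sum_{l\le J}x_lg_l+X'.$$
We use two choices of the functions $g_l$. For both, the score under $P_0$ has the form
$$\zeta=\gamma_0A+\gamma_1\sum_lx_l,\qquad\gamma_0\asymp1,\quad\gamma_1>0.$$
For a phase $\tau\in(0,\pi/2]$ to be chosen, put
$$u=\tau/\gamma_1,\qquad \eta=\tfrac14u^{-\alpha},\qquad h=\cos(u\zeta)-E_0\cos(u\zeta),\qquad dP_\pm=(1\pm\eta h)\,dP_0 .$$
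In both constructions $u$ is large. We shall exhibit a $\sigma$-field $\mathcal F$, given which one subject's data are independent of $X$ under $P_0$, such that
$$(3.1)\qquad E_0\big|E_0(e^{\mathrm iu\zeta}\mid\mathcal F)\big|\le n^{-2}.$$
Under $P_\pm$, the data of one subject have density $1\pm\eta E_0(h\mid\text{data})$ relative to their law under $P_0$. Thus (3.1) makes the total variation distance between the two samples at most $1/(2n)$.

*First construction: unobserved parts of the curve.* Take $\varepsilon=0$ and $J=2m$. Divide $[\frac18,\frac38]$ into $J$ equal cells. Let $g_l$ be supported in the $l$th cell and be a translate of $J^{-\beta}b(J\,\cdot)$, for a fixed smooth nonzero bump $b$ with $0\le b\le\frac12$. Then (C1) holds.

On $[0,\frac12]$ the covariance is $E(A^2)\,\varphi\otimes\varphi+\sum_lg_l\otimes g_l$. Its largest eigenvalue $\theta_j$ is bounded away from zero, and its other eigenvalues are at most $\|g_1\|^2$. The eigenfunction $\psi_j$ is proportional to
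$$\varphi+\frac{\langle g_1,\varphi\rangle}{\theta_j-\|g_1\|^2}\sum_lg_l .$$
Hence $\zeta$ has the stated form, with $\gamma_1\asymp m^{-\beta-1}$.

Let $\mathcal F$ be generated by the times, $A$, $X'$ and the signs of the cells that contain a time. At least $m$ signs remain hidden, so the left side of (3.1) is at most $\cos^m\tau$. Choose $\tau=\min\{\pi/2,\,2(L/m)^{1/2}\}$. Since $\cos\tau\le e^{-\tau^2/2}$ and $\cos(\pi/2)=0$, (3.1) holds, and
$$(3.2)\qquad u\asymp m^\beta\min\{m,(mL)^{1/2}\}.$$

The mean under $P_\pm$ is zero by symmetry. A product $X(s)X(t)$ involves at most two of the $x_l$. Conditioning on these, $A$ and $X'$ shows that the covariance function changes by $O(\cos^{J-2}\tau)=O(n^{-2})$. Therefore (C2) holds under $P_\pm$, and the scores $\zeta^\pm$ under $P_\pm$ satisfy $|\zeta^\pm-\zeta|\lesssim n^{-2}$.

*Second construction: measurement error.* Suppose $\sigma>0$. Take $\varepsilon\sim N(0,\sigma^2)$ and $g_l=\varphi/J$. Then $\psi_j=\varphi/\|\varphi\|$ under each of $P_0$ and $P_\pm$, conditions (C1) and (C2) hold, $\zeta^\pm=\zeta$, and $\gamma_1\asymp1/J$.

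Let $y_l=x_l+N(0,J\sigma^2/m)$ independently, and let $\mathcal F$ be generated by the times, $A$, $X'$ and the $y_l$. The average $\bar y$ equals $\bar x+N(0,\sigma^2/m)$. Write $f$ for the vector of values of $\varphi$ at the $m$ times, so that $|f|^2\le m$. The vector $\bar yf$, plus independent $N\{0,\sigma^2(I-ff^{\mathrm T}/m)\}$ noise, has the same joint law with $X$ as $\bar xf$ plus the errors. Thus the data can be generated from $\mathcal F$ by independent randomization.

Put $\gamma=m/(J\sigma^2)$, and let $f_\pm$ be the densities of $N(\pm1,1/\gamma)$. Then
$$E\{E(x_l\mid y_l)^2\}=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int(f_+^{1/2}-f_-^{1/2})^2=2(1-e^{-\gamma/2})\le\gamma .$$
By independence, the square of the left side of (3.1) is at most
$$(\cos^2\tau+\gamma\sin^2\tau)^J .$$

If $m\le L$, take $\tau=\pi/2$ and $J=\lceil CL/\log(e+L/m)\rceil$. For large $C$ we have $1/\gamma\ge(e+L/m)^{1/2}$, so that $\gamma^J\le n^{-4}$. If $m>L$, take $\tau=(L/m)^{1/2}$ and $J=\lceil Cm\rceil$. For large $C$ we have $\gamma\le\frac12$ and $(1-\frac12\sin^2\tau)^J\le n^{-4}$. So (3.1) holds, with
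$$(3.3)\qquad u\asymp L/\log(e+L/m)\quad(m\le L),\qquad\qquad u\asymp(mL)^{1/2}\quad(m>L).$$

*Smoothness and separation.* In either construction, conditionally on all the signs, $\zeta^\pm$ is an affine function of $A$ with slope $\asymp1$. The conditional density of $A$ is proportional to $p(a)(1\pm\eta h)$, with normalizing factor between $\frac12$ and $\frac32$. Its $\alpha$th derivative has $L_1$ norm $\lesssim1+\eta u^\alpha\lesssim1$. Averaging over the signs gives (C4).

The function $g(z)=u^{-1}\cos(uz)$ is even and 1-Lipschitz. The characteristic function of $A$ vanishes at infinity, so $\operatorname{var}_0\{\cos(u\zeta)\}\ge\frac14$ for large $u$. Hence the score laws $\nu_\pm$ satisfy
$$(3.4)\qquad W(\nu_+,\nu_-)\ge 2\eta u^{-1}\operatorname{var}_0\{\cos(u\zeta)\}-Cn^{-2}\ge\tfrac18u^{-\alpha-1}-Cn^{-2}.$$
By (3.2) and (3.3), one of the constructions has $u\asymp1/r$. Since $r^{\alpha+1}\ge n^{-1/2}$, Theorem 2 follows.

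*Proof of Corollary* 2. If two members of $\mathcal P$ give the same law to the data, their score laws are at distance at most twice the bound in Theorem 1. Letting $n\to\infty$ gives the upper bound for $\omega(m)$.

For the lower bound, use the first construction with $\tau=\pi/2$. Then the data laws coincide, the covariance is unchanged, and (3.4) holds without its remainder, with $u\asymp m^{\beta+1}$.

For fixed times, let $g$ be the sum of $m$ of the bumps $g_l$ whose cells have no observation time in their interior. The processes $A(\varphi\pm g)+X'$ give the same data. Their scores are $A\|\varphi\pm g\|$, and the two values of $E|\zeta|$ differ by an amount of order $m^{-\beta}$. ∎

3.4. *Curve-by-curve reconstruction.* A *reconstruction rule* is a measurable map from one subject's data to $L_2[0,1]$. It may depend on $n$, $m$ and the constants defining $\mathcal P$. Apply it to each subject to obtain $\hat X_1,\dots,\hat X_n$. Let $\check\mu$ be their mean and $\check\theta_1$ the largest eigenvalue of their sample covariance operator, computed with divisor $n$.

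THEOREM 3. *Let $j=1$ and $\sigma>0$, and let $\mathcal P$ be rich. With the infimum taken over all reconstruction rules,*
$$\inf\ \sup_{\mathcal P}E\big(\|\check\mu-\mu\|+|\check\theta_1-\theta_1|\big)\asymp n^{-1/2}+m^{-1}.$$

PROOF. Let $\rho$ be the maximal risk of a rule; we may suppose $\rho\le1$. The parametric example in Section 3.3 gives $\rho\gtrsim n^{-1/2}$.

Now let $X$ be the constant function $A$, and let the errors be $N(0,\sigma^2)$. Write $E_0$ and $E_1$ for expectation when $A$ has density $p(a)$ and $p(a)(1+a/2)$, respectively. Put $\theta=E_0A^2$ and $V=\int\hat X$. The eigenvalue $\check\theta_1$ is at least the sample variance of the $V_i$. Therefore
$$|E_0V|\le\rho,\qquad |E_1V-\theta/2|\le\rho,\qquad (1-n^{-1})\operatorname{var}_0V\le\theta+\rho .$$
Since $E_1V=E_0V+\frac12E_0(AV)$, the first two bounds give $E_0(AV)\ge\theta-4\rho$. Consequently
$$E_0(V-A)^2=E_0V^2-2E_0(AV)+\theta\lesssim\rho+n^{-1}\lesssim\rho .$$
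The van Trees inequality [7] bounds the left side below by $\{m/\sigma^2+\int(p')^2/p\}^{-1}$, and the integral is finite. Hence $\rho\gtrsim1/m$.

For the upper bound, divide $[0,1]$ into $m$ equal bins. On each bin, let $\hat X$ equal the sum of the observations made there. Let $\Pi$ be the projection onto functions that are constant on the bins. Given $X$, the mean of $\hat X$ is $\Pi X$, and
$$\operatorname{var}(\langle\hat X,g\rangle\mid X)\le(B^2+\sigma^2)\|g\|^2/m .$$
Since $X$ is Lipschitz, the mean and covariance operator of $\hat X$ are within $C/m$ of $\mu$ and $\Gamma$. Each bin sum has bounded fourth moment, so $E\|\hat X\|^4\lesssim1$. The sample mean and covariance therefore have errors of expected order $n^{-1/2}$, and Weyl's inequality completes the proof. ∎

The failure is visible in a single smooth model. Theorem 3 of [8] asserts root-$n$ consistency of the eigenvalues after local linear smoothing with bandwidth $h$. Its conditions on $m$ and $h$ are that $h=o(n^{-1/4})$, $mhn^{-\delta_1}\to\infty$ and $m^{1-\delta_2}h\to\infty$ for some $\delta_1,\delta_2>0$. They hold for $m=\lceil n^{2/5}\rceil$ and $h=n^{-1/3}$.

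Use equally spaced times and $N(0,\sigma^2)$ errors. Let $X(t)=A+A'(t-\frac12)$, where $A'$ is an independent copy of $A$, so that $\theta_1=EA^2>\theta_2>\theta_3=0$. Local linear smoothing reproduces linear functions. Hence
$$\int\hat X_i=A_i+\sum_lv_l\varepsilon_{il}$$
for deterministic weights with $\sum_lv_l=1$, and the last sum has variance at least $\sigma^2/m$. Bounding $\check\theta_1$ below by the sample variance of these integrals gives
$$\check\theta_1-\theta_1\ge\sigma^2n^{-2/5}\{1+o_p(1)\}.$$

The outline proof in [8] omits the covariance of the smoothed errors. That term is of size $(mh)^{-1}$ on a diagonal band of width $h$, and it shifts the eigenvalue by an amount of order $1/m$. The pooled estimators in Theorem 1 of [8] exclude products of an observation with itself and are not affected.

## 4. Proof of Theorem 1.

If $n$ or $m$ is bounded, the asserted bound is bounded away from zero while the loss is at most $4B$. So we take both to be large.

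*Step* (i): *The direction and the center.* Write $\psi=\psi_j$, with its sign chosen to agree with that of the estimated eigenfunction. Let $\nu'$ be the law of $Z-\hat z$, conditional on the first two subsamples. It is supported in $[-2B,2B]$. We show that
$$(4.1)\qquad E\,W_1(\nu',\nu)\lesssim n^{-1/2}.$$

Since $\psi=\Gamma\psi/\theta_j$ and $\theta_j\ge\delta$, the function $\psi$ is bounded and Lipschitz, uniformly over $\mathcal P$. Let $\Pi$ be the projection onto functions constant on the $N$ bins. Then $E\hat\Gamma=\Pi\Gamma\Pi$. Write
$$\Delta=\hat\Gamma-\Gamma=\Delta_0+\Delta_1,\qquad\Delta_1=\Pi\Gamma\Pi-\Gamma .$$
The operator $\Delta_0$ is an average of independent centered terms. We have $\|e_t\|^2=N$, $|\langle e_t,\psi\rangle|\lesssim1$ and $\|\Gamma^{1/2}e_t\|\le B$. It follows that
$$(4.2)\qquad E\|\Delta_0\|^2\lesssim N^2/n,\qquad E\|\Delta_0\psi\|^2\lesssim N/n,\qquad E\|\Gamma^{1/2}\Delta_0\psi\|^2\lesssim1/n .$$

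For the bias, $\|\Delta_1\|\lesssim N^{-1}$ and
$$\Delta_1\psi=-(\theta_j+\Pi\Gamma)(I-\Pi)\psi .$$
Also,
$$\|\Gamma^{1/2}(I-\Pi)\psi\|^2=\operatorname{var}\langle(I-\Pi)X,(I-\Pi)\psi\rangle\lesssim N^{-4}.$$
Thus $\|\Gamma^{1/2}\Delta_1\psi\|\lesssim N^{-2}$. Together with (4.2), this gives
$$(4.3)\qquad E\|\Delta\|^2\lesssim n^{-1/2},\qquad E\|\Gamma^{1/2}\Delta\psi\|\lesssim n^{-1/2}.$$

Suppose $\|\Delta\|\le\delta/4$, and let $(\hat\theta,\hat\psi)$ be the $j$th eigenpair of $\hat\Gamma$. The rest of the spectrum of $\hat\Gamma$ is at distance at least $3\delta/4$ from $\theta_j$, and $(\hat\Gamma-\theta_j)\psi=\Delta\psi$. Therefore $\|\hat\psi-\psi\|\lesssim\|\Delta\psi\|$.

Let $R$ equal $(\theta_j-\Gamma)^{-1}$ on the orthogonal complement of $\psi$, with $R\psi=0$. Applying $R$ to the identity $(\theta_j-\Gamma)\hat\psi=\Delta\hat\psi-(\hat\theta-\theta_j)\hat\psi$ gives
$$\|\hat\psi-\psi-R\Delta\psi\|\lesssim\|\Delta\|^2 .$$
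As $R$ commutes with $\Gamma$ and $\|R\|\le1/\delta$,
$$(4.4)\qquad\|\Gamma^{1/2}(\hat\psi-\psi)\|\lesssim\|\Gamma^{1/2}\Delta\psi\|+\|\Delta\|^2 .$$

Furthermore, $\hat\psi$ is constant on bins, so
$$\|\hat\psi\|_\infty\le\|\psi\|_\infty+N^{1/2}\|\hat\psi-\psi\|\lesssim1+N^{1/2}\|\Delta_0\psi\| .$$
For $C_0$ large, (4.2), (4.3) and Markov's inequality show that $\|\Delta\|\le\delta/4$ and $w=\hat\psi$ outside an event of probability $O(n^{-1/2})$. Hence (4.3) and (4.4) give $E\|\Gamma^{1/2}(w-\psi)\|\lesssim n^{-1/2}$.

Finally, $E|\hat z-\langle\mu,w\rangle|\lesssim n^{-1/2}$. Coupling the two scores through the same $X$ proves (4.1).

*Step* (ii): *Reduction to the characteristic function.* Let $\mathcal K$ be the kernel with Fourier transform $\kappa$, and put $\mathcal K_U(z)=U\mathcal K(Uz)$. For $g\in\mathcal G$, Parseval's identity gives $\sum u^2|g_u|^2\le1$. Thus
$$\Big|\hat I(g)-\int g*\mathcal K_U\,d\nu'\Big|\le\Xi^{1/2},\qquad\Xi=\sum_{u\in\mathcal U}u^{-2}|\hat\chi(u)-\chi(u)|^2 .$$
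Replacing $\nu'$ by $\nu$ changes the integral by at most $W_1(\nu',\nu)\int|\mathcal K|$.

By (C4), the $\alpha$th derivative of $t\mapsto\int g(z+t)\,d\nu(z)$ is Lipschitz with constant at most $\max(1,B_1)$. The kernel $\mathcal K$ decays rapidly, and all its moments of positive order vanish. Taylor's theorem therefore gives
$$\Big|\int(g*\mathcal K_U-g)\,d\nu\Big|\lesssim U^{-\alpha-1}.$$

Every 1-Lipschitz function on $[-2B,2B]$ extends, by reflection, to a member of $\mathcal G$. The definition of $\hat\nu$ and the triangle inequality now give
$$W_1(\hat\nu,\nu)\lesssim\Xi^{1/2}+W_1(\nu',\nu)+r^{\alpha+1}+n^{-1}.$$
In view of (4.1), it suffices to prove that
$$(4.5)\qquad E\,\Xi\lesssim n^{-1}+r^{2\alpha+2}.$$
From now on we condition on $w$, using only $\|w\|=1$ and $\|w\|_\infty\le C_0$.

*Step* (iii): *Two approximation lemmas.*

LEMMA 1. *Let $V_1,\dots,V_k$ be i.i.d. with mean $\rho$ and variance $v$, and suppose $|u\rho|\le k/8$. Then the statistic at (2.4) satisfies*
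$$|ES(u)-e^{\mathrm iu\rho}|\le2^{-k},\qquad E|S(u)|^2\le4\exp(e^3u^2v/k).$$

PROOF. For real $x$ and each integer $q\ge0$,
$$(4.6)\qquad|\exp_q(\mathrm ix)-e^{\mathrm ix}|\le\frac{|x|^{q+1}}{(q+1)!}\le\Big(\frac{e|x|}{q+1}\Big)^{q+1}.$$
Since $ES(u)=\exp_k(\mathrm iu\rho)$, the first claim follows.

Let $\bar Q_s$ be the version of $Q_s$ formed from the variables $V_l-\rho$. Expanding the products gives
$$S(u)=\sum_{s=0}^k\frac{(\mathrm iu)^s}{s!}\exp_{k-s}(\mathrm iu\rho)\,\bar Q_s .$$
The $\bar Q_s$ are orthogonal, and
$$E\bar Q_s^2=v^s\Big/\binom ks\le s!\,(ev/k)^s .$$
For $s\le k/2$, (4.6) gives $|\exp_{k-s}(\mathrm iu\rho)|\le2$. For $s>k/2$, this modulus is at most $e^{k/8}\le e^s$. Hence $E|S(u)|^2\le4\sum_s(e^3u^2v/k)^s/s!$. ∎

LEMMA 2. *Let $X^\circ$ be the version of $\tilde X$ computed from the error-free values $X(T_l)$. Then $|X^\circ(t)-X(t)|\lesssim D(t)^\beta$ and $E\int D^{2\beta}\lesssim m^{-2\beta}$. On the event $G$ of case* (C), *$\sup_tD(t)\lesssim1/m$ and $\max_l|\lambda_l|\lesssim1/m$.*

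PROOF. If $t_1,\dots,t_d$ are the interpolation times, Newton's formula gives
$$X(t)-X^\circ(t)=X[t,t_1,\dots,t_d]\prod_l(t-t_l).$$
The divided difference is a difference of two values of $X^{(d-1)}/(d-1)!$ in the convex hull of the nodes, divided by the length of that hull. The length is at least $D(t)$, and $\beta\le d$. So the divided difference is $O\{D(t)^{\beta-d}\}$, which proves the first claim.

For $0<x<1$, the probability that $D(t)>x$ is at most the probability that a binomial $(k,x)$ variable is less than $d$. Thus $D(t)$ is stochastically dominated by the $d$th of $k$ uniform order statistics, and the second claim follows.

On $G$, consecutive times are between $1/(2k)$ and $3/(2k)$ apart. The Lagrange weights are therefore bounded, and each observation is used only for $t$ in an interval of length $O(1/k)$. This gives the remaining claims. ∎

*Step* (iv): *Cases* (A) *and* (B). We take $c_1$ as fixed; it is chosen in Step (vi). Put $a=m^{-\beta}$ in case (A) and $a=1$ in case (B). By (2.3),
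$$(4.7)\qquad r\asymp a/\min\{m,(mL)^{1/2}\}.$$

Condition on $X$ and the first $k$ observations. The $V_l$ are then i.i.d. In case (A) their mean is $\rho=Z-y$, and $P(G)\ge\frac12$. Lemma 2 shows that, on $G$, $|\rho|\lesssim a$ and $v\lesssim a^2$. In case (B) the mean is $\rho=Z$, and the same bounds follow from (C1) and (C3).

For $c$ small, (4.7) gives $|u\rho|\le k/8$ whenever $|u|\le U$. The event $G$ is independent of $X$. With $s=am^{-1/2}$, Lemma 1 therefore yields
$$E|\hat\chi(u)-\chi(u)|^2\lesssim4^{-k}+n^{-1}\exp(Cu^2s^2).$$
By (4.7), $U^2s^2\le Cc^2L$. Splitting the sum defining $\Xi$ at $|u|=1/s$ gives
$$E\,\Xi\lesssim4^{-k}+n^{-1}(1+s\,n^{Cc^2}),$$
where the constant in the exponent does not depend on $c$. Choose $c$ so that $Cc^2\le1/(4\alpha+4)$.

Since $r\ge m^{-\beta-1}$, we have $4^{-k}\lesssim r^{2\alpha+2}$. If $s\le n^{-1/(4\alpha+4)}$, the remaining term is $O(n^{-1})$. Otherwise it is $O(n^{-3/4})$, while
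$$r^{2\alpha+2}\gtrsim(s/L^{1/2})^{2\alpha+2}\ge n^{-1/2}L^{-\alpha-1}.$$
In both cases (4.5) follows.

*Step* (v): *Estimation of the error law.* Put $M(z)=Ee^{z\varepsilon}$. By (C3), we can choose $z_0$, depending only on $\sigma$, so that $|M(z)-1|\le\frac14$ for $|z|\le z_0$. On this disc, $\Lambda=\log M$ is analytic and bounded by $\frac12$.

On the event $F$, the values of $X$ at $T_1$, $T_2$ and $T_3$ differ by $O(n^{-1/4})$. Also $P(F)\asymp n^{-1/2}$. Uniformly for $|z|\le2z_0$, the statistics $\hat M_0(z)$ and $\hat M_1(z)$ therefore estimate
$$M(z)M(-z)\quad\text{and}\quad M'(z)M(-z),$$
respectively, with bias $O(n^{-1/4})$ and variance $O(n^{-1/2})$.

The estimation errors are entire functions. By Cauchy's formula on $|z|=2z_0$, their suprema over $|z|\le z_0$ have mean square $O(n^{-1/2})$. The ratio of the two targets is $\Lambda'$, and $|M(z)M(-z)|\ge9/16$ on the disc.

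If both suprema are below a small constant, the default value $\hat\Lambda=0$ is not used, and $|\hat\Lambda-\Lambda|$ is at most a constant times their sum. The complementary event has probability $O(n^{-1/2})$, and always $|\hat\Lambda-\Lambda|\le2$. Hence
$$(4.8)\qquad E\epsilon^2\lesssim n^{-1/2},\qquad\epsilon=\sup_{|z|\le z_0}|\hat\Lambda(z)-\Lambda(z)| .$$

*Step* (vi): *Case* (C). Here $m<c_1L$ and
$$(4.9)\qquad U\le c\min\{m^{\beta+1},\,L/\log(e+L/m)\}.$$
Constants in this step do not depend on $c$ or $c_1$, except in the final display. We have $P(G)=k!/(2k)^k\ge(2e)^{-k}$.

Condition on $X$ and on times $T_1,\dots,T_k$ in $G$. Put $\ell=\sum_l\lambda_lX(T_l)$, so that $y=\ell+\sum_l\lambda_l\varepsilon_l$. Lemma 2 gives $|Z-\ell|\lesssim m^{-\beta}$, and hence $|\ell|\lesssim1$.

For $C_1$ large and $c$ small, we have $K\ge k$, $|u\ell|\le K/8$ and $|u(Z-\ell)|\le k/8$ for all $|u|\le U$. By (2.5) and (4.6),
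$$(4.10)\qquad\Big|\sum_{s,t}q_{st}\ell^sZ^t-e^{\mathrm iuZ}\Big|\le3\cdot2^{-k}.$$
The coefficients vanish unless $s\le K+k$ and $t\le k$. Comparison with the series for $\exp(2U\ell+Uz)$ gives
$$(4.11)\qquad|q_{st}|\le(2U)^sU^t/(s!\,t!).$$

Define $A_s$, $H^\circ$ and $\chi^\circ$ as we defined $\hat A_s$, $H$ and $\hat\chi$, but with $\Lambda$ in place of $\hat\Lambda$. By Lemma 2 there is a radius $R_0\asymp m$ such that $|\lambda_lz|\le z_0$ for all $l$ whenever $|z|\le R_0$. On this disc,
$$E\exp\Big\{zy-\sum_l\Lambda(\lambda_lz)\Big\}=e^{z\ell}.$$
Cauchy's formula therefore shows that $EA_s=\ell^s$.

Under our conditioning, $Q_t$ is independent of $A_s$, with $EQ_t=Z^t$ and $EQ_t^2\le C^t$. Averaging (4.10) over $X$ and the times gives
$$(4.12)\qquad|EH^\circ(u)-\chi(u)|\le3\cdot2^{-k}.$$

Since $\Lambda$ and $\hat\Lambda$ are bounded by 1, Cauchy's inequality on $|z|=R_0$ gives
$$|A_s|\le s!\,R_0^{-s}e^{R_0|y|+k},\qquad|\hat A_s-A_s|\le k\epsilon\cdot s!\,R_0^{-s}e^{R_0|y|+k}.$$
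By (C3) and the bound $\sum\lambda_l^2\lesssim1/m$, we have $Ee^{2R_0|y|}\le e^{Cm}$. Combine these bounds with (4.11) and Minkowski's inequality, and remove the conditioning. As $\epsilon$ is independent of the fourth subsample,
$$(4.13)\qquad E|H^\circ|^2\le\Theta^2,\qquad E|H-H^\circ|^2\le\Theta^2k^2E\epsilon^2,$$
where
$$\Theta=e^{Cm}\sum_{s\le K+k}(2U/R_0)^s\sum_{t\le k}\frac{(CU)^t}{t!}\le\exp\{C(U+m)\log(e+U/m)\}.$$

By (4.9), $U\log(e+U/m)\le cL$. Also $m\log(e+U/m)\le m+U$. Hence $\Theta\le n^{C(c+c_1)}$. Choose $c_1$ so small that $\Theta\le n^{1/8}$ for every $c\le c_1$, and then choose $c\le c_1$ small enough for this step and for Step (iv).

The difference $\hat\chi-\chi^\circ$ is an average of terms distributed as $H-H^\circ$, and $\chi^\circ$ is an average of i.i.d. copies of $H^\circ$. From (4.8), (4.12) and (4.13), uniformly for $|u|\le U$,
$$E|\hat\chi(u)-\chi(u)|^2\lesssim4^{-k}+n^{-3/4}+L^2n^{-1/4}\lesssim r^{2\alpha+2}.$$
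The last inequality holds because, in this case, $r\ge m^{-\beta-1}$ and $r\ge1/L$. Since $\sum_{u\in\mathcal U}u^{-2}\lesssim1$, we obtain (4.5), and Theorem 1 is proved. ∎
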